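\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\etal{\emph{et al}.}

\begin{document}

\title{Monotonic Search on Satellite System Graphs: Short Proofs for Indexed and Unindexed Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Graph indices are widely used for Approximate Nearest Neighbor Search (ANNS). The Satellite System Graph (SSG) of Fu, Wang, and Cai comes with three guarantees: it is a monotonic search network, its search cost for indexed queries obeys an explicit bound, and a step towards an unindexed query also approaches the answer with probability above $1/2$, or with probability $1$ when the pruning angle is at most $30^\circ$. This paper gives short, self-contained arguments for them. The first two are proved in full. For the cost bound, a pigeonhole count replaces the expected path length analysis, removes a logarithmic factor, and works in the worst case. The third guarantee is false as printed for finite datasets, as we show by an example. We prove a precise version for data without a boundary, keeping the constants $1/2$, $30^\circ$, and $60^\circ$. Its probabilistic part reduces to the fact that a half-space containing the center of a sphere contains at least half of the sphere.
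\end{abstract}

\begin{IEEEkeywords}
Nearest neighbors, Proximity graphs, Monotonic search, Poisson process
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}
\IEEEPARstart{A}{pproximate} Nearest Neighbor Search (ANNS) asks for a stored vector close to a given query. Graph-based methods answer it by walking along the edges of a graph built on the data, always trying to get closer to the query. Such a walk is easiest to understand on a Monotonic Search Network (MSNET) \cite{dearholt}, where every node can be reached from every other node by steps that approach it.

Fu, Wang, and Cai \cite{ssg} introduced the Satellite System Graph (SSG), in which the out-edges of a node are separated by an angle $\alpha\le60^\circ$. Their theoretical result consists of three theorems: SSG is an MSNET (Theorem 1), a bound on the cost of indexed queries (Theorem 2), and a monotonicity guarantee for unindexed queries (Theorem 3). The existing analysis has two drawbacks.

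\smallskip
\noindent
i. \textbf{The proof for indexed queries is indirect.} It imports an expected path length theorem from \cite{nsg}. It also bounds the degree through Yao's covering by cones \cite{yao} and a case analysis of adjacent cones.

\smallskip
\noindent
ii. \textbf{The proof for unindexed queries is incomplete.} It tacitly assumes that the query and its answer are at most $\alpha$ apart in direction, as seen from the current node. The hypothesis does not imply this, and the conclusion can fail at the boundary of a finite dataset.

\smallskip
This paper makes the following contributions.

\smallskip
\noindent
\textbf{1)} We prove the guarantees for indexed queries at full strength, in a few lines and without imported results. The cost bound improves by a logarithmic factor.

\smallskip
\noindent
\textbf{2)} We show that the guarantee for unindexed queries cannot be proved as printed.

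\smallskip
\noindent
\textbf{3)} We prove a corrected form of that guarantee with the original constants. Sec.~\ref{sec:limits} lists exactly how it differs from the printed one.

\section{Background}
\subsection{Notations}
The dataset $S$ lies in the Euclidean space $E^d$, and $|\cdot|$ is the norm. We write $B(x,t)$ for the open ball with center $x$ and radius $t$, and $N(p)$ for the set of out-neighbors of a node $p$. An edge $p\to s$ is \emph{monotonic to} a point $y$ if $|s-y|<|p-y|$. By the law of cosines, this happens exactly when
\begin{equation}\label{eq:cos}
|s-p|<2\,|y-p|\cos\angle spy .
\end{equation}

\subsection{Graph-Based Search}
The search algorithm \cite[Alg.~1]{ssg} keeps a pool holding the $l$ nodes nearest to the query $q$ among those seen so far. It repeatedly \emph{checks} the best unchecked node of the pool by evaluating its unseen out-neighbors. It stops when the whole pool has been checked.

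The \emph{search path} from $p_0$ is the sequence in which $p_k$ is the point of $\{p_{k-1}\}\cup N(p_{k-1})$ nearest to $q$. For every $l$, the algorithm follows this sequence until the sequence becomes constant.

\subsection{Closely Related Works}
\noindent
\textbf{i. MSNET and NSG.} MSNETs are due to Dearholt \etal~\cite{dearholt}. The expected path length bound used in \cite{ssg} comes from the paper on the Navigating Spreading-out Graph (NSG) \cite[Theorem~2]{nsg}.

\smallskip
\noindent
\textbf{ii. Cone-based graphs.} The use of \eqref{eq:cos} inside narrow cones is classical \cite{yao,arya}. Lu and Tao \cite{lutao} and Bhamidi \etal~\cite{bhamidi} use such cones to obtain approximation guarantees for arbitrary queries. The latter work covers Poisson data and shows that short edges in all directions force progress towards the query, an idea we also use.

\smallskip
\noindent
\textbf{iii. Graphs for unindexed queries.} Peng \etal~\cite{peng} change the pruning rule to handle queries that are close to the data. Fan \etal~\cite{fan} model the query as uniform in a ball around its answer, and obtain the lower bound $1/2$ for the NSG and SSG rules from a half-space containing the center of that ball. Theirs is the closest precedent for our proof of Theorem~\ref{thm3}(a).

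\smallskip
\noindent
\textbf{iv. Differences regarding this work.} Our proof of Theorem~\ref{thm1} is the one in \cite{ssg}, restated through \eqref{eq:cos}, and the volume argument for the degree is standard. In the half-space argument we exchange the roles of the query and the answer. The query is then arbitrary, and the required symmetry follows from the distribution of the data. We know of no earlier source for the counterexamples or for the second case in the proof of Theorem~\ref{thm3}(b).

\section{Methodology}
\subsection{Motivation}
Two observations shorten the analysis. First, the cost bound in \cite{ssg} contains the reciprocal of the smallest gap between distances. Since $n$ numbers in an interval cannot all be far apart, this factor alone pays for visiting every node. No study of path lengths is needed.

Second, the distribution of an edge that survives pruning is complicated, whereas the direction from a query to its answer is uniform. We therefore freeze the rest of the data and let only this direction vary.

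\subsection{Satellite System Graph}
\begin{definition}[MSNET]
A graph on $S$ is an MSNET if, for all $p,q\in S$, it has a path from $p$ to $q$ whose edges are all monotonic to $q$.
\end{definition}

\begin{definition}[SSG]
Fix $0\le\alpha\le60^\circ$. For each $p\in S$, scan the other points by increasing distance from $p$. Put a point $y$ into $N(p)$ unless some $s$ already there has $\angle spy<\alpha$.
\end{definition}

This is the construction of \cite[Alg.~2]{ssg}. The formal definition in \cite{ssg} differs from it only in the treatment of ties. Under either convention, each discarded point $y$ has a \emph{guard}, that is, some $s\in N(p)$ with
\begin{equation}\label{eq:guard}
|s-p|\le|y-p|\quad\text{and}\quad\angle spy\le\alpha,
\end{equation}
where at least one inequality is strict.

\smallskip
\noindent
\textbf{Indexed queries.} The theorems are numbered as in \cite{ssg}.

\begin{theorem}\label{thm1}
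Every SSG on a finite set is an MSNET.
\end{theorem}

\begin{theorem}\label{thm2}
Let $S$ have $n\ge3$ points, diameter $R$, and no isosceles triangle. Let $\triangle r$ be the least difference between two sides of a triangle in $S$, and let $D$ be the maximum out-degree of the SSG. For every $q\in S$, every starting node, and every pool size, the search finds $q$ and inspects at most $3DR/\triangle r$ edges. If $\alpha>0$, then $D$ is bounded in terms of $d$ and $\alpha$ alone.
\end{theorem}

Here collinear triples count as triangles. Independent samples from a density almost surely contain no isosceles triangle. The bound in \cite{ssg} is $O(Dn^{1/d}\log(n^{1/d})/\triangle r)$, which presupposes a unit of length because $\triangle r$ changes under scaling. In the underlying model \cite[Theorem~2]{nsg}, the data occupy a region of volume $\Omega(R^d)$. Thus $R=O(n^{1/d})$, whether the region or the density is held fixed. Theorem~\ref{thm2} then gives the stronger bound $O(Dn^{1/d}/\triangle r)$.

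\smallskip
\noindent
\textbf{Unindexed queries.} Let $r$ be the point of $S$ nearest to $q$. Call a node $p$ \emph{far from} $q$ if $|s-p|<|q-p|$ for all $s\in N(p)$. Theorem~3 of \cite{ssg} asserts that, for random data and any query, a step from a far node is monotonic to both $q$ and $r$ with probability above $1/2$, and with probability $1$ if $\alpha\le30^\circ$. Both assertions fail for uniform points in a thin rectangle (Appendix~\ref{app:boundary}). We therefore take data distributed over all of $E^d$.

Call step $k$ of the search path \emph{eligible} if $p_{k-1}$ is far from $q$ or $p_k=r$. Call it \emph{successful} if $p_{k-1}\to p_k$ is monotonic to both $q$ and $r$, or $p_k=r$.

\begin{theorem}\label{thm3}
Let $0<\alpha\le60^\circ$, and fix distinct points $p_0,q\in E^d$. Let $S=\Pi\cup\{p_0\}$, where $\Pi$ is a homogeneous Poisson process in $E^d$ of any positive intensity.
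\begin{enumerate}
\item[(a)] For every $k\ge1$, the probability that step $k$ is successful, given that it is eligible, is greater than $1/2$.
\item[(b)] If $\alpha\le30^\circ$, then with probability $1$ every node far from $q$ has an out-edge monotonic to both $q$ and $r$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Applying (b) repeatedly gives a path that approaches both the query and its answer until it reaches a node that is not far from the query.

\section{Discussion and Limitations}\label{sec:limits}
1) The proof of Theorem~\ref{thm2} shows that $R/\triangle r\ge n-2$. Hence neither our bound nor the original one establishes sublinear search time.

2) Theorem~\ref{thm3} corrects the printed statement and is not identical to it. First, the data have no boundary. Second, part (b) asserts that a good edge exists. This is what the argument in \cite{ssg} aims to show, and the greedy choice need not be such an edge (Appendix~\ref{app:greedy}). Third, part (a) counts a search that has reached $r$ as both eligible and successful.

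3) For a prescribed node, the third convention can be dropped by assuming that the node is far from both $q$ and $r$, as the proof in \cite{ssg} informally does (Appendix~\ref{app:both}). We have not proved the bound $1/2$ when the conditioning event is ``far from $q$'' and nothing else. Part (b) does hold under exactly that condition.

4) The proof of (b) uses randomness only to exclude ties and to provide out-edges in all directions. It therefore applies to a finite dataset in general position at every far node that is surrounded in the sense of Lemma~\ref{lem:surround}.

\section{Conclusion}
The guarantees of SSG for indexed queries follow from the law of cosines, a volume comparison, and the pigeonhole principle. The guarantee for unindexed queries needs a hypothesis that excludes boundary effects. With that hypothesis, the constant $1/2$ comes from a half-space, and the statement for $30^\circ$ comes from the empty ball around the query.

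\appendices
\section{Theoretical Analysis}\label{app:proofs}

\subsection{Proof For Theorem \ref{thm1}}
\begin{proof}
Since $2\cos\alpha\ge1$, \eqref{eq:guard} implies \eqref{eq:cos}. In other words, the edge to a guard of $y$ is monotonic to $y$. Every node $p\ne q$ has an edge to $q$ or to a guard of $q$, and so has an edge monotonic to $q$. A walk along such edges never repeats a node, so it ends at $q$.
\end{proof}

\subsection{Proof For Theorem \ref{thm2}}
\begin{lemma}\label{lem:degree}
If $\alpha>0$, every out-degree of an SSG is at most $(1+1/\sin(\alpha/2))^d$.
\end{lemma}
\begin{proof}
Put $\rho=\sin(\alpha/2)$. The unit vectors along the out-edges of a node are at least $2\rho$ apart. The open balls of radius $\rho$ around them are disjoint and lie in $B(0,1+\rho)$. Now compare volumes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The best node seen so far is always in the pool. When the search stops, this node has been checked, so it has no out-edge monotonic to $q$. By Theorem~\ref{thm1} it is $q$.

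The $n-1$ distances from $q$ to the other points lie in $[0,R]$ and differ pairwise by at least $\triangle r$. Hence $n-2\le R/\triangle r$. No node is checked twice, so the number of inspected edges is at most
\[
Dn\le3D(n-2)\le3DR/\triangle r .
\]
Lemma~\ref{lem:degree} bounds $D$.
\end{proof}

\subsection{Proof For Theorem \ref{thm3}}
We use two textbook properties of $\Pi$ \cite{kingman}. A set of infinite volume almost surely contains infinitely many of its points. Also, in polar coordinates around $q$, the directions of its points are uniform, independent of each other, and independent of the radii. Ties have probability zero and are ignored.

\begin{lemma}\label{lem:surround}
Almost surely, in the SSG of $S$, or of $S$ with one point removed, every node is \emph{surrounded}: each direction is within angle $\alpha$ of one of its out-edges. A surrounded node that is far from $q$ has an out-edge monotonic to $q$.
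\end{lemma}
\begin{proof}
Almost surely every nonempty open cone contains infinitely many points of $\Pi$, since it contains one of the countably many circular cones with rational parameters. At any node, the directions at angle greater than $\alpha$ from all of the finitely many out-edges form an open cone. By \eqref{eq:guard} this cone contains no data, so it is empty. For the last claim, take an out-edge within angle $\alpha$ of the direction to $q$ and apply \eqref{eq:cos}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
Let $x$ be the point of $\Pi$ nearest to $q$. Condition on $t=|x-q|$ and on $S'=S\setminus\{x\}$. Then $x$ is uniform on the sphere of radius $t$ around $q$. If $|p_0-q|<t$, then $p_0=r$ and every step is eligible and successful. Otherwise $r=x$, which we now assume.

Let $p'_0,p'_1,\dots$ be the search path from $p_0$ in the SSG of $S'$. A discarded point does not affect the scan. So a node of $S'$ has the same out-neighbors in both graphs unless it has an edge to $r$, in which case the search moves to $r$ and stays there. Thus either $p_k=r$, or the first $k$ steps of the two searches coincide and use the same neighbor lists.

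If $p'_{k-1}$ is not far from $q$ in the SSG of $S'$, then step $k$ is eligible only when $p_k=r$, and it is then successful.

If $p'_{k-1}$ is far from $q$ in that graph, then step $k$ is eligible for every position of $r$. It is successful whenever $r$ lies in the open half-space
\[
H=\{z:|z-p'_k|<|z-p'_{k-1}|\}.
\]
By Lemma~\ref{lem:surround}, $H$ contains the center $q$ of the sphere. It therefore contains at least half of the sphere, and more than half if $d\ge2$.

In every case the conditional probability of an eligible successful step is at least half that of an eligible step. The inequality is strict with positive probability, for instance when $p_0=r$. Averaging over $t$ and $S'$ finishes the proof.
\end{proof}

For part (b) we first try a guard of $r$. When that is not enough, we aim between $q$ and $r$. The edge found there must stop short of the empty ball around $q$, which makes it short enough to approach $r$.

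\begin{proof}[Proof of Theorem \ref{thm3}(b)]
Put the far node $p$ at the origin and scale so that $|q|=1$. All its out-edges are shorter than $1$, and $|r-q|<1$ by Lemma~\ref{lem:surround}. If $r\in N(p)$, take the edge to $r$. Otherwise let $\theta=\angle qpr$ and
\[
a=|r|,\qquad b=2\cos\theta-a,\qquad c=2\cos(\theta+30^\circ).
\]
Then $|r-q|^2=1-ab$, so $b>0$ and $\theta<90^\circ$.

1) Suppose $c\ge\min(1,a)$. The edge to a guard $s$ of $r$ is monotonic to $r$. It is also monotonic to $q$, because $\angle spq\le\theta+30^\circ$ gives $|s|<\min(1,a)\le2\cos\angle spq$.

2) Suppose $c<\min(1,a)$, so that $\theta>30^\circ$. Then $b<1$. This is clear if $\theta\ge60^\circ$, and otherwise
\[
b<2\cos\theta-c=\frac{\sin(\theta+15^\circ)}{\sin75^\circ}<1 .
\]
Let $y=\max(b,c)\in(0,1)$. Since $c\le y<2\cos\theta$, we can write $y=2\cos(\theta+\eta)$ with $0<\eta\le30^\circ$ and $60^\circ<\theta+\eta<90^\circ$. Either $y=b$ or $b<y<a$, so $(y-a)(y-b)\le0$. Therefore
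\begin{align}
ab&\le y\,(2\cos\theta-y)\notag\\
&=2\cos\eta-2+4\sin\tfrac{\eta}{2}\,\sin\bigl(2\theta+\tfrac{3\eta}{2}\bigr)\notag\\
&<2\cos(60^\circ-\eta)-1.\label{eq:aim}
\end{align}
The last step holds because the middle line is strictly decreasing in $\theta$ on $[60^\circ-\eta,\,90^\circ-\eta]$, and at the left end, where $y=1$, it equals the last line.

Turn the direction of $q$ towards that of $r$ by $30^\circ-\eta$. By Lemma~\ref{lem:surround}, some $s\in N(p)$ is within $30^\circ$ of the resulting direction, so
\[
\angle spq\le60^\circ-\eta,\qquad\angle spr\le\theta+\eta .
\]
As $|s|<1$, the edge to $s$ is monotonic to $q$. Since $r$ is the point nearest to $q$, \eqref{eq:aim} gives
\[
1-ab\le|s-q|^2<1+|s|^2-(1+ab)|s| ,
\]
that is, $(1-|s|)(ab-|s|)>0$. Hence
\[
|s|<ab\le ay\le2a\cos\angle spr ,
\]
and the edge is monotonic to $r$ by \eqref{eq:cos}.
\end{proof}

\section{On the Formulation of Theorem \ref{thm3}}
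Nothing in this appendix is needed for the proofs above.

\subsection{The Printed Statement Fails at a Boundary}\label{app:boundary}
Fix $0<\alpha\le60^\circ$ and a large $n$. Draw $n$ independent uniform points from $[0,1]\times[0,h]$, take $q=(0,h^{-2})$, and let $h\to0$. Every node is far from $q$. With probability tending to $1$, the following also hold.
\begin{enumerate}
\item Each node keeps only the next point to its left and the next point to its right, because all directions become horizontal. At a node other than $r$, only the edge on the side of $r$ is monotonic to $r$.
\item Higher points are closer to $q$, because the squared distance from $(X,hY)$ to $q$ is $h^{-4}-2Y/h+O(1)$.
\end{enumerate}
Start at a uniformly chosen node $p$. Except with probability $O(1/n)$, it has two neighbors and $r$ is none of these three points. Their heights are then in uniformly random order, independently of the side on which $r$ lies.

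In the limit, an edge monotonic to both $q$ and $r$ therefore exists with probability $1/2+O(1/n)$, which is less than $1$ even for $\alpha\le30^\circ$. The search takes such an edge only if its endpoint is the highest of the three points. This has probability $1/3+O(1/n)$, which is less than $1/2$.

\subsection{The Greedy Edge Need Not Approach the Answer}\label{app:greedy}
Take $d=2$, $\alpha=30^\circ$, $p_0=0$, and $q=(1,0)$. Place points $s_0,\dots,s_{10}$ at polar angles $80^\circ+360^\circ j/11$, with $|s_0|=0.1$ and $|s_j|=0.001$ for $j\ge1$. Place $r$ on the unit circle at angle $-20^\circ$, and let $B(0,3)$ contain no further data.

Then $N(p_0)=\{s_0,\dots,s_{10}\}$, so $p_0$ is far from $q$. The search moves to $s_0$, since $|s_0-q|^2<0.98<|s_j-q|^2$ for $j\ge1$. This step leads away from $r$, because $\angle s_0p_0r=100^\circ$. The configuration is stable under small perturbations, so this behavior has positive probability for Poisson data.

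\subsection{Nodes Far from Both the Query and the Answer}\label{app:both}
\begin{proposition}
In the setting of Theorem~\ref{thm3}, let $d\ge2$. Given that $p_0$ is far from both $q$ and $r$, the edge $p_0\to p_1$ is monotonic to both with probability greater than $1/2$.
\end{proposition}
\begin{proof}
Put $p_0=0$ and condition on $t$ and $S'$ as in part (a), with $k=1$. Let $M$ be the length of the longest out-edge of $p_0$ in the SSG of $S'$. If $p_0$ is far from both points, then $r=x$ is discarded by $p_0$, so $M<\min(|q|,|x|)$. By Lemma~\ref{lem:surround}, the converse holds almost surely. We may thus assume that $M<|q|$ and that $x$ is uniform on the part $\Sigma$ of the sphere where $|x|>M$.

Let $s=p'_1$, so that $H=\{z:\langle z,s\rangle>|s|^2/2\}$ contains $q$. Let $\sigma$ be the reflection in the hyperplane through $q$ orthogonal to $s$. It preserves the sphere and its uniform measure. If $\langle x,s\rangle\le\langle q,s\rangle$, then
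\[
|\sigma x|^2-|x|^2=4\langle q,s\rangle\langle q-x,s\rangle/|s|^2\ge0 .
\]
So $\sigma$ maps this side of $\Sigma$ into the other side of $\Sigma$, which lies in $H$. That other side is therefore at least half of $\Sigma$. The hyperplane also meets the sphere at a point of norm at least $|q|>M$. Positions near this point lie in $\Sigma\cap H$ on both sides of the hyperplane, which makes the inequality strict.
\end{proof}

\end{document}
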